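# A SHARP THRESHOLD FOR ROOT-$n$ ESTIMATION IN THE COX MODEL WHEN CENSORING DEPENDS ON A MISSING, BOUNDED AUTOREGRESSIVE COVARIATE

Claude

*Autonomous unpublished manuscript*

When a covariate is measured at scheduled visits, its value at the moment a subject leaves the study is missing. Dupuy, Grama and Mesbah studied the Cox model in this setting, assuming that censoring does not depend on that value. We determine when this assumption can be removed, for a stepwise covariate following a stationary first-order autoregression with coefficient $\rho\neq0$, whose innovations have a density and a known bounded range. The censoring hazard is an arbitrary bounded function of time and of the current covariate value. Whatever the innovation density, the regression parameter can be estimated uniformly at rate $n^{-1/2}$ if and only if $|\rho|>1/2$. The estimator requires knowledge of neither $\rho$ nor the density, while the lower bound holds when both are known. If $|\rho|<1/2$ and the innovation law has power behavior at its endpoints, the minimax rate is $n^{-1/3}$. In that case, no uniformly consistent estimator exists if only the cumulative censoring hazard is bounded.

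**1. Introduction.** In the Cox [10] model, a subject with covariate path $Z$ fails at time $t$ with hazard

$$\lambda(t)\exp[\beta Z(t)]. \tag{1.1}$$

The quantities of interest are $\beta$ and $\Lambda(t)=\int_0^t\lambda(s)\,ds$. If $Z$ is monitored continuously, both are estimable at rate $n^{-1/2}$, and the censoring hazard may depend on $Z(t)$ in an unspecified way [1].

In practice $Z$ is measured at visits, so its value at failure or censoring is not seen. Dupuy and Mesbah [12] handled this by modeling the measurements and the event time jointly. Dupuy, Grama and Mesbah [11] developed a root-$n$ theory for the resulting likelihood estimator. Their conditions ask for a bounded covariate (C3) with a parametric law, such as a transition model (C4). They also require that censoring not depend on the missing value (C7). This last requirement has no counterpart in the complete-data theory, and it is a strong one: an unrecorded deterioration that causes one kind of exit from a study may well cause the other kinds.

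Related work does not say how far C7 can be relaxed. Zeng and Cai [21] treat joint models with random effects under noninformative censoring. Informative censoring can be given its own regression model as a competing risk [13]. Rathouz [19] discusses identifying assumptions for missing baseline covariates under censoring. Kernel weighting [8] avoids a covariate model, but converges more slowly than $n^{-1/2}$. Aue, Hörmann and Ofner [2] obtain minimax results when drop-out is determined by recorded values.

In this paper the censoring hazard is an unknown bounded function of $t$ and $Z(t)$. The covariate follows the stationary transition model $Z_j=\rho Z_{j-1}+\xi_j$, where $\rho\ne0$ and $\xi_j$ has a density and a known bounded range. We prove that uniform root-$n$ estimation of $\beta$ is possible exactly when $|\rho|>1/2$. The threshold is the same for every innovation density, and above it the parametric assumption on that density can be dropped too. Below it, under a mild endpoint condition, we show that the minimax rate is $n^{-1/3}$. Boundedness is essential: with normal innovations and a known covariate law, the root-$n$ rate is attainable for every $\rho\neq0$. Truncating the normal law at any finite number of standard deviations moves the threshold to $1/2$.

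The last recorded value acts here as a shadow variable for the missing one. Such a variable is known to lose its usefulness as its relevance tends to zero [7]. In our problem the root-$n$ rate is lost on a whole interval of nonzero correlations. We know of no earlier result of this kind for the Cox model.

Several of our tools have precedents. The estimating identity is a cross-relation of the kind used in blind channel identification [20], and an instance of functional differencing [6]. A comparison of support lengths like ours underlies the local two-circles theorem [3], and residue formulas are used in [4] to invert the corresponding transforms. Diophantine conditions enter statistical deconvolution in [16]. Deriving zero information from a denseness property goes back to Chamberlain [9]. Early failures were used by Prentice [18] to approximate an induced hazard, and they govern the slow rates in mixed proportional hazards models [14, 15]. None of our proofs uses the theorems of [11].

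Section 2 sets out the model and the law of the data. Section 3 constructs the estimator. Section 4 contains the upper and lower bounds, and Section 5 discusses them.

**2. The statistical model and the law of the observations.** We observe $n$ independent subjects, with visits at $0,1,\ldots,\tau$, where $\tau$ is a fixed positive integer. Let $T$ and $C$ be the failure and censoring times, $X=\min(T,C,\tau)$ and $\Delta=\mathbb 1_{\{X=T\}}$. Conditions A1–A4 are in force unless we say otherwise.

A1. $Z(t)=Z_j$ for $j-1<t\le j$. The data on a subject are $X$, $\Delta$ and the values $Z_j$ with $0\le j\le X$.

A2. The sequence $(Z_j)$ is stationary and $Z_j=\rho Z_{j-1}+\xi_j$, with $0<|\rho|<1$. The $\xi_j$ are i.i.d., independent of $Z_0$, and have a density $f$. The smallest closed interval carrying $f$ is $[-1,1]$.

A3. Given the covariate sequence, $T$ and $C$ are independent, with hazards (1.1) and $c(t,Z(t))$.

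A4. For a given $M\ge4$, the parameter $\theta=(\beta,\lambda,c)$ belongs to the set $\Theta$ defined by
$$|\beta|\le M,\qquad 1/M\le\lambda\le M,\qquad 0\le c\le M,$$
where $\lambda$ and $c$ are measurable.

The next condition is used only where it is mentioned.

A5. There are positive constants $m_\pm,p_\pm,\alpha$ such that $P(1\mp\xi_1\le u)=m_\pm u^{p_\pm}\{1+O(u^\alpha)\}$ as $u\downarrow0$.

Condition A1 is the stepwise version of the design in [11, 12]. Exactly one value affecting the hazard is missing for each subject who leaves early.

Condition A2 fixes the origin and unit of $Z$, and imposes no smoothness on $f$. Stationarity refers to the covariate sequence before any selection by drop-out.

Conditions A3 and A4 leave the effect of the missing value on censoring unspecified. We also consider the larger set $\Theta^*$ in which $c\le M$ is weakened to $\int_{j-1}^jc(t,z)\,dt\le M$ for all $j,z$.

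Condition A5 holds for uniform, beta and truncated normal laws.

The pair $(\rho,f)$ is fixed in all asymptotic statements. Constants implied by $\lesssim$, $\gtrsim$ and $O$ may depend on it, on $M$ and $\tau$, and on quantities fixed in the argument at hand. In the upper bounds, these symbols and $O_P$ are uniform in $\theta$ over the stated parameter set.

Put
$$a=\frac{|\rho|}{1-|\rho|},\qquad I=[-a,a],\qquad S=[-a-1,a+1].$$
Then $Z_j\in S$, and its prediction $\rho Z_{j-1}$ has a law $\mu$ carried by $I$. The inequality $|\rho|>1/2$ is equivalent to $a>1$. It says that the prediction has a longer range than the innovation.

PROPOSITION 1. *The density $q$ of $Z_0$ is infinitely differentiable on $\mathbb R$. If $|\rho|>1/2$, it is positive in the interior of $S$.*

All propositions are proved in the Appendix.

For a bounded function $g$ on $S$, for $h\in I$ and for complex $\zeta$, let
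$$Kg(h)=\int g(h+y)f(y)\,dy,\qquad \varphi(\zeta)=\int e^{\zeta y}f(y)\,dy.$$
The operator $K$ always acts on the variable $z$, so that $K[e^{\zeta z}](h)=\varphi(\zeta)e^{\zeta h}$. For $j-1<t\le j$, let
$$R(t,z)=\exp\Big[-\int_{j-1}^t\{\lambda(s)e^{\beta z}+c(s,z)\}\,ds\Big].$$
This function is bounded away from zero uniformly on $\Theta^*$.

Consider a subject with $X\ge j-1$ and $\rho Z_{j-1}=h$. Given the recorded history, $\xi_j$ still has density $f$. For $j-1<t\le j$, the conditional at-risk probability, failure density and censoring density are therefore

$$B=KR,\qquad A=\lambda K[e^{\beta z}R],\qquad D=K[cR]=-\partial_tB-A, \tag{2.1}$$

all evaluated at $(t,h)$. The subject reaches visit $j$ with $Z_j=z$ with conditional density $f(z-h)R(j,z)$.

Let $P_\theta$ be the law of one observation, and let $\|\cdot\|$ be the norm of $L^2(dt\otimes\mu)$ on $(0,\tau)\times I$.

PROPOSITION 2. *Let $\theta,\theta'\in\Theta$, with $\inf c>0$ and $R'(j,\cdot)=R(j,\cdot)$ for $j=1,\ldots,\tau$, where primes indicate quantities computed under $\theta'$. Then*
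$$\chi^2(P_{\theta'},P_\theta)\lesssim\|A'-A\|^2+\|\partial_tB'-\partial_tB\|^2,$$
*with a constant that does not depend on $\theta'$.*

**3. Estimation without a censoring model.** Suppose that $a>1$. If $|x|\le a-1$, the interval $x+[-1,1]$ lies in $I$, and

$$\int e^{-\beta(x+y)}A(t,x+y)f(y)\,dy=\lambda(t)\int e^{\beta y}B(t,x+y)f(y)\,dy. \tag{3.1}$$

Indeed, both sides equal $\lambda(t)E[e^{\beta\xi'}R(t,x+\xi+\xi')]$, where $\xi$ and $\xi'$ are independent innovations. This identity relates the observable functions $A$ and $B$ without involving $c$.

We average (3.1) over $x$ in two ways. Let $\kappa$ be the probability density on $(-1,1)$ proportional to $\exp\{-1/(1-x^2)\}$. For $0<4\eta\le a-1$, put $\kappa_\pm(x)=\eta^{-1}\kappa(x/\eta\mp1)$. For a trial value $|b|\le M$, define

$$u_\pm^b(h)=e^{-bh}\int\kappa_\pm(h-y)f(y)\,dy,\qquad v_\pm^b(h)=\int e^{by}\kappa_\pm(h-y)f(y)\,dy \tag{3.2}$$

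and

$$\Lambda_\pm(t;b)=\int_0^t\frac{\int u_\pm^b(h)A(s,h)\,dh}{\int v_\pm^b(h)B(s,h)\,dh}\,ds. \tag{3.3}$$

PROPOSITION 3. *Let $|\rho|>1/2$, and fix $\eta$ as above.*

(i) *On $\Theta^*$, $\sup_{t\le\tau}|\Lambda_\pm(t;b)-\Lambda(t)|\lesssim|b-\beta|$.*

(ii) *On $\Theta$, $\sup_{t\le1}|\Lambda_+(t;b)-\Lambda_-(t;b)|\gtrsim|b-\beta|$. If $f$ is log-concave, this also holds on $\Theta^*$.*

We next estimate the covariate law. Selection at the first visit depends only on $Z_1$, and $Z_1$ has the same law as $Z_0$, which is always recorded. Selection can thus be undone by reweighting.

Cut the line into cells of length $n^{-1/2}$. Let $\hat p_k$ be the proportion of all subjects whose $Z_0$ falls in cell $k$. Define a measure $\hat G$ by spreading the mass $\hat p_k$ equally over the recorded pairs $(Z_0,Z_1)$ with $Z_1$ in cell $k$. The mass is discarded if there is no such pair. Let $\hat\rho$ be the slope of the least-squares line of $z_1$ on $z_0$ under $\hat G$. Let $\hat\nu$ be the image of $\hat G$ under $(z_0,z_1)\mapsto z_1-\hat\rho z_0$. Here and below, estimators are set to zero on samples where they are undefined.

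PROPOSITION 4. *For every $0<|\rho|<1$, uniformly on $\Theta^*$,*
$$|\hat\rho-\rho|+\sup_{\|g\|_{C^4}\le1}\Big|\int g\,d\hat\nu-\int gf\Big|=O_P(n^{-1/2}).$$
*The support of $\hat\nu$ lies within $O_P(n^{-1/2})$ of $[-1,1]$.*

Define $\hat u_\pm^b$ and $\hat v_\pm^b$ by replacing $f(y)\,dy$ with $\hat\nu(dy)$ in (3.2). For $j-1<t\le j$, consider the subjects with $X\ge j-1$ whose $Z_{j-1}$ lies in the same cell as $z$. Let $\hat F(t,z)$ be the proportion of them observed to fail by time $t$, and $\hat B(t,z)$ the proportion with $X\ge t$. Put

$$\hat\Lambda_\pm(t;b)=\int_0^t\frac{\int\hat u_\pm^b(\hat\rho z)\,\hat F(ds,z)\,dz}{\int\hat v_\pm^b(\hat\rho z)\,\hat B(s,z)\,dz},$$

where $\hat F$ starts from zero on each interval between visits.

PROPOSITION 5. *Let $|\rho|>1/2$, and fix $\eta$ as above. Uniformly on $\Theta^*$,*
$$\sup_{t\le1,\ |b|\le M}|\hat\Lambda_\pm(t;b)-\Lambda_\pm(t;b)|=O_P(n^{-1/2}).$$
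*If $f$ has bounded variation, the supremum may be taken over $t\le\tau$.*

Finally, take for $\eta$ the largest of $1,1/2,1/4,\ldots$ with $4\eta\le|\hat\rho|/(1-|\hat\rho|)-1$. Let $\hat\beta_n$ minimize
$$\sup_{t\le1}|\hat\Lambda_+(t;b)-\hat\Lambda_-(t;b)|$$
over $|b|\le M$, and let $\hat\Lambda_n=\hat\Lambda_+(\cdot\,;\hat\beta_n)$. These estimators use no knowledge of $\rho$, $f$ or $c$.

**4. Large sample properties.**

4.1. *Above the threshold.*

THEOREM 1. *Assume* A1–A4 *and $|\rho|>1/2$. Then $\hat\beta_n-\beta=O_P(n^{-1/2})$ uniformly on $\Theta$. If $f$ has bounded variation, then also $\sup_{t\le\tau}|\hat\Lambda_n(t)-\Lambda(t)|=O_P(n^{-1/2})$ uniformly on $\Theta$.*

PROOF. By Proposition 4, with probability tending to one, the chosen $\eta$ lies in a fixed set of at most two values, each satisfying $4\eta\le a-1$. We may therefore treat $\eta$ as fixed.

Proposition 3(i) gives $\Lambda_+(\cdot\,;\beta)=\Lambda_-(\cdot\,;\beta)$. Proposition 3(ii) and the definition of $\hat\beta_n$ then give
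$$|\hat\beta_n-\beta|\lesssim\sup_{t\le1}|\Lambda_+(t;\hat\beta_n)-\Lambda_-(t;\hat\beta_n)|\le4\max_\pm\sup_{t\le1,\,b}|\hat\Lambda_\pm-\Lambda_\pm|.$$
The right side is $O_P(n^{-1/2})$ by Proposition 5. The assertion on $\hat\Lambda_n$ follows from Propositions 3(i) and 5. $\square$

REMARK. Suppose instead that the innovations are standard normal and that $\rho\ne0$ is known. Take $\eta=1$, and replace (3.2) by
$$u_\pm^b(h)=e^{-bh-b^2/2}\kappa_\pm(h),\qquad v_\pm^b(h)=\kappa_\pm(h-b).$$
Since $Eg(b+\xi)=E[e^{b\xi-b^2/2}g(\xi)]$, formula (A.1) in the Appendix holds with $W_\pm=U_\pm+\xi'$. The proof of Proposition 3(ii) on $\Theta$ then applies, with the integrable bound $1-R(t,z)\lesssim te^{M|z|}$. For $t\le1$ and known weights, the proof of Proposition 5 needs only smooth compactly supported weights, a smooth positive $q$ and denominators bounded away from zero. All three hold here. Hence $\beta$ is estimable at rate $n^{-1/2}$ for every $\rho\neq0$.

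4.2. *At and below the threshold.* Let $d_n(\theta,\theta')$ be the total variation distance between $P_\theta^n$ and $P_{\theta'}^n$. We use two standard facts. First,
$$d_n^2\le\exp\{n\chi^2(P_{\theta'},P_\theta)\}-1.$$
Second, if a real parameter differs by at least $2\delta$ between $\theta$ and $\theta'$, then under one of them any estimator errs by at least $\delta$ with probability at least $(1-d_n)/2$.

Let $\mathcal Z$ be the set of complex zeros of $\varphi$, and let $\mathcal E=\mathbb R\cap(\mathcal Z-\mathcal Z)$. The set $\mathcal E$ is countable, and equals $\{0\}$ for uniform innovations. Call $\theta$ *interior* if $\beta$, $\lambda$ and $c$ stay at a positive distance from their bounds in A4.

THEOREM 2. *Assume* A1–A4 *and $|\rho|\le1/2$. Let $\theta$ be interior, with $\beta\notin\mathcal E$. For all real $b,l$ and all $\varepsilon>0$, there are parameters*
$$\theta_n=\big(\beta+b/\sqrt n,\ e^{l/\sqrt n}\lambda,\ c_n\big),\qquad\sup|c_n-c|=O(n^{-1/2}),$$
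*such that $\limsup_nd_n(\theta,\theta_n)\le\varepsilon$. Consequently, for every supremum-norm neighborhood $\mathcal N$ of $\theta$ in $\Theta$, every sequence of estimators $\tilde\beta_n$ and every $L>0$,*
$$\liminf_n\ \sup_{\theta'\in\mathcal N}P^n_{\theta'}\big(\sqrt n\,|\tilde\beta_n-\beta'|\ge L\big)\ge\tfrac12.$$
*This holds even if $\rho$, $f$ and $\lambda$ are known. The same bound holds for $\Lambda(\tau)$, even if $\rho$, $f$ and $\beta$ are known.*

PROOF. We look for a change in $R$ that almost leaves $B$ fixed and almost cancels the change in $A$. The following lemma provides it.

LEMMA 1. *If $|\rho|\le1/2$ and $\beta\notin\mathcal E$, the pairs $(Ks,K[e^{\beta z}s])$, with $s$ bounded and measurable on $S$, are dense in $L^2(\mu)\times L^2(\mu)$.*

PROOF. We use three classical facts on entire functions of exponential type ([17], Lectures 2 and 16; [5], Chapter 6).

(a) A quotient of two such functions, if entire, has exponential type.

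(b) If $g\not\equiv0$ has exponential type and $\int\log^+|g(iy)|(1+y^2)^{-1}dy<\infty$, then $\int\big|\log|g(iy)|\big|(1+y^2)^{-1}dy<\infty$ and $\log^+|g(iy)|=o(|y|)$.

(c) If $g$ has exponential type, is bounded on the real axis and satisfies $\log^+|g(iy)|=o(|y|)$, then $g$ is constant.

Let $(u,v)$ be orthogonal to all the pairs, and put $U(\zeta)=\int ue^{\zeta h}d\mu$ and $V(\zeta)=\int ve^{\zeta h}d\mu$. Taking for $s$ the real and imaginary parts of $e^{\zeta z}$ gives

$$U(\zeta)\varphi(\zeta)+V(\zeta+\beta)\varphi(\zeta+\beta)=0. \tag{4.1}$$

Since $\beta\notin\mathcal E$, the functions $\varphi$ and $\varphi(\cdot+\beta)$ have no common zero. So $G(\zeta)=V(\zeta+\beta)/\varphi(\zeta)$ is entire, and it has exponential type by (a). Its numerator and denominator are bounded on the imaginary axis. Applying (b) to $\varphi$ and then to $G$ gives $\log^+|G(iy)|=o(|y|)$. The same is true of $Q(\zeta)=G(\zeta)G(-\zeta)$.

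We now bound $Q$ on the real axis. The function $\Phi(x)=\varphi(x)\varphi(-x)=Ee^{x(\xi-\xi')}$ is even and increasing in $|x|$. Also,
$$\int e^{2xh}d\mu(h)=\prod_{k\ge1}\varphi(2\rho^kx).$$
The Cauchy–Schwarz inequality and $|\rho|\le1/2$ therefore yield
$$Q(x)^2\lesssim\frac{\prod_{k\ge1}\Phi(2\rho^kx)}{\Phi(x)^2}\le\frac{\Phi(x/2)\prod_{k\ge2}\Phi(x/2^k)}{\Phi(x)}\le\frac{\Phi(x/2)^2}{\Phi(x)}.$$
The last step uses Jensen's inequality in the form $\Phi(x/2^k)\le\Phi(x/2)^{2^{1-k}}$.

For $y<2$ and $x>0$,
$$\Phi(x/2)\le e^{xy/2}+P(\xi-\xi'>y)^{1/2}\,\Phi(x)^{1/2}.$$
Moreover $e^{xy}=o(\Phi(x))$ as $x\to\infty$, because $\xi-\xi'$ has essential supremum $2$. Letting $x\to\infty$ and then $y\uparrow2$ shows that $\Phi(x/2)^2/\Phi(x)\to0$.

Thus the even function $Q$ tends to zero along the real axis, and (c) gives $Q\equiv0$. It follows that $V\equiv0$, and then $U\equiv0$ by (4.1). Hence $u=v=0$. $\square$

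We return to the theorem. Put $m=K[(bz+l)e^{\beta z}R]$, and fix $\varepsilon'>0$. Choose a finite sum $\sum_i\chi_i(t)g_i(h)$ within $\varepsilon'$ of $m$ in the norm $\|\cdot\|$, where $g_i\in L^2(\mu)$ and each $\chi_i$ is smooth and vanishes near the integers. By Lemma 1, there are bounded $s_i$ with $(Ks_i,K[e^{\beta z}s_i])$ as close to $(0,-g_i)$ as we wish. We can therefore arrange that $r(t,z)=\sum_i\chi_i(t)s_i(z)$ satisfies
$$\|K\partial_tr\|\le\varepsilon',\qquad\|K[e^{\beta z}r]+m\|\le2\varepsilon'.$$

Let $\delta=n^{-1/2}$ and $R_n=R+\delta r$, and define
$$c_n=-\partial_t\log R_n-e^{\delta l}\lambda e^{(\beta+\delta b)z},$$
using $-(\lambda e^{\beta z}+c)R$ as the version of $\partial_tR$. Then $c_n=c+O(\delta)$ uniformly, so $\theta_n\in\Theta$ for large $n$. Since $r$ vanishes near the visits, $R_n$ is the function $R$ associated with $\theta_n$, and $R_n(j,\cdot)=R(j,\cdot)$. By (2.1),
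$$\partial_tB_n-\partial_tB=\delta K\partial_tr,\qquad A_n-A=\delta\lambda\{K[e^{\beta z}r]+m\}+O(\delta^2).$$
Proposition 2 gives $\limsup_nn\chi^2(P_{\theta_n},P_\theta)\lesssim\varepsilon'^2$, with a constant free of $\varepsilon'$. This proves the first assertion.

The risk bounds follow on taking $(b,l)=(2L,0)$ or $(0,2L/\Lambda(\tau))$, and letting $\varepsilon\downarrow0$. $\square$

Since $\mathcal E$ is countable, Theorems 1 and 2 combine as follows.

COROLLARY. *Under* A1–A4, *and for every $f$, an estimator of $\beta$ with error $O_P(n^{-1/2})$ uniformly on $\Theta$ exists if and only if $|\rho|>1/2$. This is so whether or not $\rho$ and $f$ are known.*

4.3. *The minimax rate below the threshold.*

THEOREM 3. *Assume* A1–A4.

(i) *There is an estimator, using no knowledge of $\rho$ or $f$, whose error for $\beta$ is $O_P(n^{-1/3})$ uniformly on $\Theta$.*

(ii) *Assume also* A5 *and $|\rho|<1/2$. For Lebesgue almost every $\beta\in(-M,M)$ and every $\varepsilon\in(0,1)$, there are $\delta_0>0$ and hazards $c_n$ with $\sup|c_n-1|\le\varepsilon$ such that, for large $n$,*
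$$d_n\big((\beta+\delta_0n^{-1/3},1,1),\ (\beta,1,c_n)\big)\le\tfrac12.$$

*Under the conditions of* (ii), *the minimax rate for $\beta$ on $\Theta$ is therefore $n^{-1/3}$.*

Censoring is completely independent under the first parameter in (ii), and its hazard is within $\varepsilon$ of a constant under the second.

PROOF. For (i), let $m(x)=E[Z_0e^{xZ_0}]/E[e^{xZ_0}]$. Its derivative is a variance, and is bounded away from zero on compact sets. The empirical version $\hat m$ has uniform error $O_P(n^{-1/2})$ on such sets. By (2.1), for $t\le1$,
$$P(X\le t,\Delta=1\mid Z_0)=\Lambda(t)\varphi(\beta)e^{\beta\rho Z_0}\{1+O(t)\}.$$
Take $t=n^{-1/3}$. The number of failures by time $t$ is binomial, with mean of order $n^{2/3}$. Given this number, the baseline values of the failing subjects are i.i.d., with mean $m(\beta\rho)+O(t)$. Their average $\bar Z$ is thus $m(\beta\rho)+O_P(n^{-1/3})$. By Proposition 4, a minimizer of $|\hat m(b\hat\rho)-\bar Z|$ over $|b|\le M$ has the required rate.

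For (ii), we need exact solutions in place of the approximate ones of Lemma 1.

LEMMA 2. *Assume* A5 *and $a<1$. For almost every real $\beta$, there are real functions $s_w$ on $S$, indexed by $w\in\mathbb R$, and a constant $L$ such that*
$$Ks_w=0\quad\text{and}\quad K[e^{\beta z}s_w]=K[e^{(\beta+w)z}]\quad\text{on }I,$$
*and $|s_w|+|\partial_ws_w|\le Le^{L|w|}$ on $S$.*

PROOF. Write $\zeta=x+iy$ and $\langle\zeta\rangle=2+|\zeta|$. The constant $L$ may change from line to line.

*Step 1: a lower bound away from the imaginary axis.* For $x>0$, A5 gives
$$e^{-\zeta}\varphi(\zeta)=\zeta\int_0^\infty e^{-\zeta u}P(1-\xi\le u)\,du=m_+\Gamma(p_++1)\zeta^{-p_+}+O(|\zeta|x^{-p_+-\alpha-1}).$$
The other endpoint gives a similar formula for $x<0$. Choose $\gamma<1$ with $\gamma(p_\pm+\alpha+1)>p_\pm+1$, and let $p=\max p_\pm$. For large $|\zeta|$ with $|x|\ge|\zeta|^\gamma$, we obtain

$$|\varphi(\zeta)|\gtrsim e^{|x|}|\zeta|^{-p}. \tag{4.2}$$

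*Step 2: a lower bound away from the zeros.* We claim that for each $\varepsilon_1>0$ there is an $L$ such that

$$|\varphi(\zeta)|\ge\exp\{|x|-L\langle\zeta\rangle^\gamma\log\langle\zeta\rangle\}\quad\text{if }\operatorname{dist}(\zeta,\mathcal Z)\ge\varepsilon_1\langle\zeta\rangle^{-4}. \tag{4.3}$$

By compactness and (4.2), it suffices to consider large $\zeta$ with $|x|<|\zeta|^\gamma$. Put $d=3|\zeta|^\gamma$ and $\zeta_0=\zeta+d$. Then $|\varphi(\zeta_0)|\ge1$ by (4.2), while $|\varphi|\le e^{6d}$ on the disc of radius $4d$ about $\zeta_0$. By Jensen's formula, the concentric disc of radius $2d$ contains $O(d)$ zeros, counted with multiplicity.

Divide $\varphi$ by its Blaschke product for the smaller disc. The quotient $g$ has no zeros inside that disc, and satisfies $|g|\le e^{6d}$ and $|g(\zeta_0)|\ge1$. Harnack's inequality for $6d-\log|g|$ gives $|g(\zeta)|\ge e^{-12d}$. Each of the $O(d)$ Blaschke factors has modulus at least $\operatorname{dist}(\zeta,\mathcal Z)/(4d)$ at $\zeta$. This proves (4.3).

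*Step 3: separating the zeros.* List the distinct zeros as $\zeta_k$. Since $\varphi(0)=1$ and $|\varphi(\zeta)|\le e^{|\zeta|}$, Jensen's formula gives $\sum_k\langle\zeta_k\rangle^{-2}<\infty$. The sets
$$\{\beta\in\mathbb R:|\zeta_k+\beta-\zeta_l|<\langle\zeta_k\rangle^{-2}\langle\zeta_l\rangle^{-2}\}$$
therefore have summable measures. By the Borel–Cantelli lemma, almost every $\beta$ lies in only finitely many of them and outside $\mathcal E$. For such a $\beta$,

$$\operatorname{dist}(\zeta_k+\beta,\mathcal Z)\gtrsim\langle\zeta_k\rangle^{-4}\quad\text{for all }k. \tag{4.4}$$

Let $\Omega$ be the union of the open discs with centers $\zeta_k$ and radii $\varepsilon_0\langle\zeta_k\rangle^{-4}$, where $\varepsilon_0\le1$. The radii are summable. Hence $\partial\Omega$ has finite length, each component of $\Omega$ is a finite union of discs, and arbitrarily large circles about $0$ miss $\bar\Omega$.

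The bound in (4.3) holds for $\varphi(\zeta)$ outside $\Omega$. By (4.4), if $\varepsilon_0$ is small, it also holds for $\varphi(\zeta+\beta)$ on $\bar\Omega$. Finally, $\operatorname{Re}\varphi(\zeta)>0$ for $|y|\le\pi/2$, so $\Omega$ is at distance at least $1$ from the real axis.

*Step 4: the solution.* Fix $0<\sigma<1-a$ and $\gamma<\gamma'<\gamma''<1$. Let the numbers $\sigma_k$, $k\ge1$, be proportional to $k^{-1/\gamma''}$ with sum $\sigma$, and set
$$\psi(\zeta)=\prod_{k\ge1}\frac{\sinh(\sigma_k\zeta)}{\sigma_k\zeta}.$$
The $k$th factor is at most $e^{\sigma_k|x|}\min\{1,(\sigma_k|\zeta|)^{-1}\}$ in modulus. For large $|\zeta|$, the number of indices with $\sigma_k|\zeta|\ge e$ is of order $|\zeta|^{\gamma''}$. Thus $\psi$ is entire, $\psi(0)=1$ and
$$|\psi(\zeta)|\lesssim\exp(\sigma|x|-|\zeta|^{\gamma'}).$$
By Cauchy's estimate, $\psi'$ obeys the same bound. With $\partial\Omega$ positively oriented, define
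$$s_w(z)=-\frac{\varphi(w)\varphi(w+\beta)}{2\pi i}\int_{\partial\Omega}\frac{\psi(\zeta-w)\,e^{\zeta z}}{(\zeta-w)\,\varphi(\zeta)\,\varphi(\zeta+\beta)}\,d\zeta.$$
For $z\in S$ we have $|z|+\sigma<2$. By Step 3, the integrand and its $w$-derivative are then bounded by $Le^{L|w|}$. This gives the required bounds and allows $K$ to be applied under the integral sign.

Applying $K$ cancels the factor $\varphi(\zeta)$. The remaining integrand is holomorphic on $\bar\Omega$, so $Ks_w=0$.

Applying $K[e^{\beta z}\,\cdot\,]$ cancels $\varphi(\zeta+\beta)$ instead. The remaining integrand is $e^{\beta h}$ times
$$\frac{\psi(\zeta-w)\,e^{\zeta h}}{(\zeta-w)\,\varphi(\zeta)}.$$
Since $|h|+\sigma<1$, this function is $O(\exp\{-|\zeta|^{\gamma'}/2\})$ on the large circles that miss $\bar\Omega$. Its only pole outside $\Omega$ is $w$, with residue $e^{wh}/\varphi(w)$. Its integral over $\partial\Omega$ is therefore $-2\pi i\,e^{wh}/\varphi(w)$. Hence
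$$K[e^{\beta z}s_w](h)=\varphi(w+\beta)e^{(w+\beta)h}=K[e^{(\beta+w)z}](h).$$
Replacing $s_w$ by its real part completes the proof. $\square$

For uniform innovations, all zeros of $\varphi$ are imaginary. Then (4.4), and with it part (ii), holds for every nonzero $\beta\in(-M,M)$.

We now prove (ii). All functions of $t$ are defined on $(0,1]$ and repeated periodically. For small $\delta>0$, let $\beta_1=\beta+\delta$ and $\theta_1=(\beta_1,1,1)$, so that
$$R_1(t,z)=\exp(-t-te^{\beta_1z})=e^{-t}\sum_{k\ge0}\frac{(-t)^k}{k!}e^{k\beta_1z}.$$
Set
$$r(t,z)=e^{-t}\sum_{k\ge0}\frac{(-t)^k}{k!}\{s_{k\beta_1+\delta}(z)-s_{k\beta_1}(z)\}.$$
Lemma 2 gives

$$|r|+|\partial_tr|\lesssim\delta,\qquad Kr=0,\qquad K[e^{\beta z}(R_1+r)]=K[e^{\beta_1z}R_1]. \tag{4.5}$$

For $0<\omega<1/2$, let $\chi(t)=\min\{1,t/\omega,(1-t)/\omega\}$, and define
$$R_2=R_1+\chi r,\qquad c_2=-\partial_t\log R_2-e^{\beta z},\qquad\theta_2=(\beta,1,c_2).$$
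Then $R_2(0+,\cdot)=1$ and $R_2(1,\cdot)=R_1(1,\cdot)$. With a constant free of $\delta$ and $\omega$,

$$|c_2-1|\lesssim\delta\,(1+|\chi'|). \tag{4.6}$$

Take $\omega=L\delta$, with $L$ so large that $|c_2-1|\le\varepsilon$ for all small $\delta$. By (4.5), $B_2=B_1$ everywhere, and $A_2=A_1$ wherever $\chi=1$. On the remaining set of times, which has length $2\tau\omega$, we have $|A_2-A_1|\lesssim\delta$. Proposition 2 gives
$$\chi^2(P_{\theta_2},P_{\theta_1})\lesssim L\delta^3.$$
The choice $\delta=\delta_0n^{-1/3}$, with $\delta_0$ small, proves (ii). $\square$

4.4. *Unbounded censoring hazards.* The set $\Theta^*$ allows censoring to concentrate near the visits. The threshold then separates root-$n$ estimation from the failure of uniform consistency.

THEOREM 4. *Assume* A1–A3, *with parameter set $\Theta^*$.*

(i) *If $|\rho|>1/2$ and $f$ is log-concave, both conclusions of Theorem 1 hold uniformly on $\Theta^*$.*

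(ii) *If $|\rho|<1/2$ and* A5 *holds, there is a $\delta>0$ such that, for every $n$ and every estimator $\tilde\beta_n$,*
$$\sup_{\theta\in\Theta^*}P_\theta^n(|\tilde\beta_n-\beta|\ge\delta/2)\ge\tfrac12.$$
*This holds even if $\rho$, $f$ and $\lambda\equiv1$ are known.*

PROOF. A log-concave density has bounded variation. Propositions 3–5 then hold in full on $\Theta^*$, and the proof of Theorem 1 gives (i).

For (ii), use the preceding construction with $\delta$ small and fixed, and with $\omega$ free. Add $|\chi'(t)|$ to both censoring hazards. By (4.6), both are then nonnegative, with integral $3+O(\delta)\le M$ between consecutive visits. So both parameters belong to $\Theta^*$.

The addition multiplies $R_1$ and $R_2$ by the same function of $t$. The functions $B$, and the functions $R(j,\cdot)$, therefore still agree. The failure densities differ by $O(\delta)$ on a set of times of length $2\tau\omega$, and agree elsewhere. By (2.1), the same is true of the censoring densities. Hence $d_n\lesssim n\omega$, and it remains to let $\omega\downarrow0$. $\square$

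**5. Discussion.** The lower bounds come from allowing censoring to depend on the missing value. To see this, suppose that $c$ is known not to depend on $z$, and that $\rho$ and $f$ are known. The recorded values of $Z_1$ then have density proportional to $q(z)\exp\{-\Lambda(1)e^{\beta z}\}$. Near any $\beta\ne0$ this is a regular two-parameter family, so the root-$n$ rate is available for every $\rho$. Once censoring may depend on the missing value, that rate survives only when the range of the prediction exceeds the range of the innovation.

Our lower bounds remain valid in any larger model, for instance if censoring may also depend on recorded values. The root-$n$ upper bound does use the assumption that censoring depends on the covariate only through its current value.

Several questions remain. We have established rates, and have not derived a limit law or an efficient estimator above the threshold. At $|\rho|=1/2$, and below it when A5 fails, our results exclude the rate $n^{-1/2}$ and attain $n^{-1/3}$, but do not determine the exact rate.

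## APPENDIX

PROOF OF PROPOSITION 1. The characteristic function of $Z_0$ is $\prod_{k\ge0}\varphi(i\rho^ky)$. Given $\varepsilon\in(0,1)$, the Riemann–Lebesgue lemma provides an $L$ with $|\varphi(iy)|\le\varepsilon$ for $|y|\ge L$. At least $\log(|y|/L)/\log(1/|\rho|)$ factors are then at most $\varepsilon$ in modulus. Since $\varepsilon$ is arbitrary, the product decays faster than any power of $|y|$, and $q$ is smooth.

Let $a>1$. Then $S=(\rho S-1)\cup(\rho S+1)$, and the same identity holds for the interior $S^\circ$. Every point of $S$ is thus a sum $\sum_{k\ge0}\pm\rho^k$. Since $\pm1$ belong to the support of $f$, the support of $Z_0$ is $S$.

Let $f_\rho$ be the density of $\rho\xi$, and put $g=\min(f,1)*\min(f_\rho,1)$. This function is continuous and lies below the density of $\xi+\rho\xi'$. Its support contains the four points $\pm1\pm\rho$. We have $q(z)\ge Eg(z-\rho^2Z_0)$ almost everywhere, hence everywhere by continuity. The right side is positive whenever $z-\rho^2S^\circ$ contains one of the four points. Applying the identity for $S^\circ$ twice shows that this happens for every $z\in S^\circ$. $\square$

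PROOF OF PROPOSITION 2. The two laws agree on $\{X=\tau\}$. Consider an exit at $t\in(j-1,j)$ with history $z_0,\ldots,z_{j-1}$. Its density, relative to $dt$ and the law of $(Z_0,\ldots,Z_{j-1})$, is $\prod_{1\le i<j}R(i,z_i)$ times $A$ or $D$, evaluated at $(t,\rho z_{j-1})$. The product is common to both laws and is at most one. Under $\theta$, both $A$ and $D$ are bounded away from zero. Therefore
$$\chi^2\lesssim\|A'-A\|^2+\|D'-D\|^2,$$
and (2.1) gives the result. $\square$

PROOF OF PROPOSITION 3. Let $U_\pm$ have density $\kappa_\pm$ and be independent of $\xi,\xi'$, with $U_+=U_-+2\eta$. Put $W_\pm=U_\pm+\xi+\xi'$, which takes values in $S$. Let $d=\beta-b$ and $g_d(w)=\int_0^we^{dx}dx$.

By (2.1) and the symmetry between $\xi$ and $\xi'$, the integrand in (3.3) at time $t$ is

$$\lambda(t)\frac{E[e^{dW_\pm}e^{b\xi'}R(t,W_\pm)]}{E[e^{b\xi'}R(t,W_\pm)]}=\lambda(t)\{1+d\,\ell_\pm(t)\}, \tag{A.1}$$

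where
$$\ell_\pm(t)=\frac{E[g_d(W_\pm)e^{b\xi'}R(t,W_\pm)]}{E[e^{b\xi'}R(t,W_\pm)]}.$$
The functions $\ell_\pm$ are uniformly bounded, which proves (i).

If $R$ is replaced by $1$, then $\ell_+-\ell_-\gtrsim1$, because $W_+=W_-+2\eta$ and $g_d'\gtrsim1$ on $S$. On $\Theta$ we have $0\le1-R(t,z)\lesssim t$ for $t\le1$. Thus $\ell_+(t)-\ell_-(t)\gtrsim1$ on a fixed interval $(0,t_0]$. Integrating (A.1) over this interval proves (ii) on $\Theta$.

Now let $f$ be log-concave and $\theta\in\Theta^*$. After tilting by $e^{b\xi'}$, the density of $W_-$ is a convolution of log-concave densities, hence log-concave. The density of $W_+$ is its translate by $2\eta$. Their likelihood ratio is monotone, and it remains so when both are weighted by $R(t,\cdot)$. The resulting distribution functions therefore satisfy $\Pi_+\le\Pi_-$.

Moreover $\Pi_+(-2)=0$, whereas $\Pi_-(-2-\eta)\gtrsim P(W_-\le-2-\eta)>0$. For every $t$, then,
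$$\ell_+(t)-\ell_-(t)=\int g_d'\,(\Pi_--\Pi_+)\ge\int_{-2-\eta}^{-2}g_d'\,\Pi_-\gtrsim1.$$
This proves (ii) on $\Theta^*$. $\square$

The last two propositions rest on a lemma about cell averages.

LEMMA A.1. *Let $(J_i,V_i)$, $i\le n$, be i.i.d., with $J_i\in\{0,1,\ldots,m\}$ and $m=O(\sqrt n)$. Suppose that $V_i$ is a variable bounded by one, or a process of the form $\mathbb 1_{\{T_i\le t\}}$ or $\mathbb 1_{\{T_i\ge t\}}$ for an extended real variable $T_i$. For $k\ge1$, let $\pi_k=P(J_1=k)$ and $v_k=E[V_1\mid J_1=k]$. Let $\bar V_k$ be the average of the $V_i$ with $J_i=k$, or zero if there are none. Indices with $\pi_k=0$ are ignored. If the numbers $\omega_k$ satisfy $|\omega_k|\lesssim\pi_k$, then*
$$E\sup_t\Big|\sum_{k\ge1}\omega_k(\bar V_k-v_k)\Big|^2\lesssim\frac1n.$$
*In the scalar case, also $E(\bar V_k-v_k)^2\le3/(n\pi_k)$.*

PROOF. Let $N_k=\#\{i:J_i=k\}$. Then $E[\mathbb 1_{\{N_k>0\}}/N_k]\le2/(n\pi_k)$ and $P(N_k=0)\le e^{-n\pi_k}\le1/(n\pi_k)$. These bounds give the last assertion.

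Given the $J_i$, the contribution of the nonempty cells is a weighted sum of independent centered terms. Its squared supremum has conditional mean at most $16\sum_k\omega_k^2\mathbb 1_{\{N_k>0\}}/N_k$. For processes, this follows by symmetrizing, ordering the $T_i$ and applying Doob's inequality. The expectation of this bound is $O(1/n)$.

The empty cells contribute at most a constant times
$$E\Big(\sum_k\pi_k\mathbb 1_{\{N_k=0\}}\Big)^2\le\sum_k\pi_k^2e^{-n\pi_k}+\Big(\sum_k\pi_ke^{-n\pi_k}\Big)^2\le\frac1n+\frac{m^2}{n^2}.\qquad\square$$

PROOF OF PROPOSITION 4. Let $g$ be a function on $\mathbb R^2$ with $\|g\|_{C^1}\le1$. Apply Lemma A.1 with $V=g(Z_0,Z_1)$, where $J$ is the cell of $Z_1$ if $X\ge1$ and is $0$ otherwise. Write $\int_k$ for integration over cell $k$, and $p_k=\int_kq$. Then $p_k\lesssim\pi_k$, and
$$\hat Gg-\sum_kp_kv_k=\sum_k(\hat p_k-p_k)v_k+\sum_kp_k(\bar V_k-v_k)+\sum_k(\hat p_k-p_k)(\bar V_k-v_k).$$
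The first sum is a centered average of bounded i.i.d. variables, and the second is covered by the lemma. By Cauchy–Schwarz, the mean absolute value of the third is at most
$$\sum_k(p_k/n)^{1/2}\{3/(n\pi_k)\}^{1/2}\lesssim n^{-1/2}.$$

To bound the bias, put
$$N(z)=q(z)E[g\mid Z_1=z]=\frac1{|\rho|}\int g\Big(\frac{z-y}\rho,z\Big)q\Big(\frac{z-y}\rho\Big)f(y)\,dy.$$
This function is Lipschitz by Proposition 1. Let $\bar g_k=p_k^{-1}\int_kN$, so that $|\bar g_k|\le1$. The Lipschitz function $N-\bar g_kq$ has integral zero on cell $k$, and is therefore $O(n^{-1/2})$ there. Since $P(X\ge1\mid Z_0,Z_1)=R(1,Z_1)$,
$$p_kv_k-\int_kN=\frac{p_k}{\pi_k}\int_k(N-\bar g_kq)R(1,\cdot)=O(1/n).$$
Summing over the $O(\sqrt n)$ cells, we conclude that $E|\hat Gg-Eg|\lesssim\|g\|_{C^1}n^{-1/2}$ for every $g$.

Now let $\|g\|_{C^4}\le1$. Multiply $g$ by a fixed smooth cutoff equal to one on $S^2$, and expand the product in a Fourier series on a larger square. The coefficient at frequency $k\in\mathbb Z^2$ is $O((1+|k|)^{-4})$, and the corresponding mode has $C^1$ norm $O(1+|k|)$. Since $\sum_k(1+|k|)^{-3}<\infty$,
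$$E\sup_{\|g\|_{C^4}\le1}|\hat Gg-Eg|\lesssim n^{-1/2}.$$

Applied to polynomials of degree at most two, cut off outside $S^2$, this gives the rate for $\hat\rho$. Applied to the functions $g(z_1-\hat\rho z_0)$, it then gives the rate for $\hat\nu$. The assertion on the support holds because each residual equals $\xi_1+(\rho-\hat\rho)Z_0$. $\square$

PROOF OF PROPOSITION 5. Let $S_0=\{z:|\rho z|\le1+3\eta\}$, a compact subset of $S^\circ$. By Proposition 4, with probability tending to one, the functions $\hat u_\pm^b(\hat\rho z)$ and $\hat v_\pm^b(\hat\rho z)$ vanish outside $S_0$ and have uniformly bounded Lipschitz constants. They are also within $O_P(n^{-1/2})$ of $u_\pm^b(\rho z)$ and $v_\pm^b(\rho z)$, uniformly in $b$ and $z$.

Fix an interval $(j-1,j]$, and let $F(t,h)=\int_{j-1}^tA(s,h)\,ds$. We claim that

$$\sup_{t,g}\Big|\int g(z)\{\hat F(t,z)-F(t,\rho z)\}\,dz\Big|=O_P(n^{-1/2}), \tag{A.2}$$

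where $g$ ranges over the functions with Lipschitz constant at most one that vanish outside $S_0$.

Let $J$ be the cell of $Z_{j-1}$ if $X\ge j-1$ and that cell meets $S_0$, and let $J=0$ otherwise. By Proposition 1, $\pi_k\gtrsim n^{-1/2}$ for large $n$. Take $V(t)=\mathbb 1_{\{X\le t,\Delta=1\}}$, and let $e_t(z)=\bar V_k(t)-v_k(t)$ on cell $k$. Integration by parts gives
$$\Big|\int ge_t\Big|\le\int_{S_0}\Big|\int_{S_0\cap(-\infty,y]}e_t(z)\,dz\Big|\,dy.$$
Lemma A.1 applies to the inner integral, uniformly in $y$. The random part of (A.2) is thus $O_P(n^{-1/2})$.

For $j=1$, the bias is
$$\sum_k\int_kF(t,\rho z)\Big\{\frac{q(z)}{p_k}\int_kg-g(z)\Big\}\,dz.$$
The expression in braces is $O(n^{-1/2})$, since $g$ and $q$ are Lipschitz and $q$ is bounded below near $S_0$. For $j>1$, we assume that $f$ has bounded variation. Then $K$ maps bounded functions to Lipschitz functions, so $F(t,\rho z)$ varies by $O(n^{-1/2})$ on each cell. The bias is again $O(n^{-1/2})$, which proves (A.2). The same argument applies to $\hat B$.

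Put
$$\mathcal A(t)=\int u_\pm^b(\rho z)F(t,\rho z)\,dz,\qquad\mathcal B(t)=\int v_\pm^b(\rho z)B(t,\rho z)\,dz.$$
We have shown that the empirical versions $\hat{\mathcal A}$ and $\hat{\mathcal B}$ have errors $O_P(n^{-1/2})$, uniformly in $t$ and $b$. On $(j-1,j]$ we have $d\Lambda_\pm=d\mathcal A/\mathcal B$, and
$$\int\frac{d\hat{\mathcal A}}{\hat{\mathcal B}}-\int\frac{d\mathcal A}{\mathcal B}=\int\Big(\frac1{\hat{\mathcal B}}-\frac1{\mathcal B}\Big)d\hat{\mathcal A}+\int\frac{d(\hat{\mathcal A}-\mathcal A)}{\mathcal B}.$$
The function $\hat{\mathcal A}$ is nondecreasing and bounded in probability, while $\mathcal B$ is continuous, monotone and bounded away from zero. The first term on the right is therefore $O_P(n^{-1/2})$, and so is the second after an integration by parts. Summing over the intervals completes the proof. $\square$
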